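# Hybrid Logarithmic–Quadratic Proximal methods with additive Newton complexity for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the nonnegative orthant, the hybrid Logarithmic–Quadratic Proximal (LQP) method of Xu, He and Yuan has explicit steps. On a general convex set with a $\nu$-self-concordant barrier, each such step is a convex program. Solving these programs separately by an interior point method multiplies the iteration count by about $\sqrt\nu$. We present two prediction–correction methods, for known smoothness constants, in which the cost of the constraints is only added.

The first treats a bounded set and a monotone mapping on the whole space that is Lipschitz up to an additive constant. Started near the analytic center, it reaches weak gap $\varepsilon$ in $N$ iterations and $N+O(\sqrt\nu\log(1/\varepsilon))$ Newton steps, where $N$ has the optimal first-order size up to an additive logarithm. The second treats solvable problems on possibly unbounded sets and evaluates the mapping only at interior points. It needs $O(\varepsilon^{-1}+\sqrt\nu\log(1/\varepsilon))$ linear systems if the mapping is Lipschitz, and $O(\varepsilon^{-2/5}+\sqrt\nu\log(1/\varepsilon))$ if its Jacobian is Lipschitz.

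*Keywords:* Logarithmic–Quadratic Proximal method; Monotone variational inequality; Self-concordant barrier; Iteration complexity

## 1. Introduction

Let $\Omega\subset R^n$ be a closed convex set with nonempty interior $\Omega^\circ$, and let $F$ be a monotone mapping. The variational inequality problem (VI) asks for $x^*\in\Omega$ such that
$$\langle F(x^*),u-x^*\rangle\ge0,\qquad\forall u\in\Omega. \tag{1}$$
For $\Omega=R^n_+$ this is the nonlinear complementarity problem (NCP). We assume that $\Omega$ is given by a $\nu$-self-concordant barrier $B$ with positive definite Hessians, where $\nu\ge1$. Polyhedra with $\nu$ inequalities and linear matrix inequalities of order $\nu$ are the standard examples.

The LQP method of Auslender, Teboulle and Ben-Tiba [2] replaces the constrained subproblem of the proximal point algorithm by a system of equations. For the NCP it reads
$$\beta_kF(x)+(x-x^k)+\mu\big(x^k-X_k^2x^{-1}\big)=\xi^k,\qquad X_k=\operatorname{diag}(x^k). \tag{2}$$
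Xu, He and Yuan [14] allowed a constant relative error $\xi^k$ and added a correction step. Their predictor has a closed form, so an iteration costs little more than evaluating $F$. They asked how to extend the technique to general VIs.

The main obstacle is the cost of a step. Interior proximal distances are available for many sets [1], but their subproblems, like projections, generally have no closed form. Solving $N$ of them by path following gives a bound of order $N\sqrt\nu\log(1/\varepsilon)$ on the number of linear systems.

Several approaches avoid this nesting.

- Interior point methods need only $O(\sqrt\nu\log(1/\varepsilon))$ steps if $F$ is compatible with the barrier [10, Chapter 7], or if each step may solve an inclusion containing $F$ itself [12].
- Monteiro, Sicre and Svaiter [7] treat mappings with Lipschitz Jacobian using linear systems only. They place path-following phases between hybrid extragradient steps. This is the closest earlier work.
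- Barriers have also been combined with alternating directions [15], and Newton steps have replaced projections in online optimization [5].

To our knowledge, no earlier bound is the sum of the optimal dimension-free term and the interior point term. We prove two bounds of this form.

Theorem 4.1 concerns a bounded set and a mapping $F=\nabla f+G$ defined on $R^n$. The number $N$ of iterations equals, up to a constant factor and an additive logarithm, that of the accelerated projection method of Chen, Lan and Ouyang [3]. That count is optimal in high dimension [8,11], and $N$ does not depend on $\nu$. The whole run takes $N+O(\sqrt\nu\log(1/\varepsilon))$ Newton steps. In particular, a convex function with Lipschitz gradient is minimized over $\Omega$ in $O(\varepsilon^{-1/2}+\sqrt\nu\log(1/\varepsilon))$ Newton steps.

Theorem 4.2 allows unbounded sets, uses $F$ only in $\Omega^\circ$, bounds the residual of the last iterate, and can exploit Jacobians. For a strongly monotone NCP with Lipschitz Jacobian, it gives the familiar bound $O(\sqrt n\log(1/\varepsilon))$ of the linear case, plus a term with no dependence on $\varepsilon$ and no explicit dependence on $n$. No compatibility condition is needed.

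Several ingredients are borrowed. The first method uses the weights of accelerated schemes [3,9] and Tseng's correction [13]. Square-root estimates for path following, related to our Lemma 3.1, appear in [4]. The second method uses anchoring [16] and the monotonicity of the extragradient residual [6]. Optimal rates for higher-order methods that may solve constrained subproblems are the subject of [17,18]. As far as we know the second-order exponent there is $2/5$, and we do not claim that exponent as new. Our contribution is the additive cost of the constraints.

Section 2 states the methods, Section 3 estimates their steps, and Section 4 proves the two theorems. Section 5 specializes to the NCP, and Section 6 concludes. The symbol $\|\cdot\|$ denotes the Euclidean norm, and linear systems are solved exactly. From Section 2 on, $O(\cdot)$ hides only absolute constants.

## 2. Algorithms and remarks

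For $x\in\Omega^\circ$ let $\|h\|_x=\langle\nabla^2B(x)h,h\rangle^{1/2}$, let $\|\cdot\|_x^*$ be its dual norm, and put
$$\delta(x,v)=\|v-\nabla B(x)\|_x^*.$$

**Assumption A.** The set $\Omega$ has diameter at most $D$, and $F=\nabla f+G$. Here $f$ is convex on $R^n$ with $L_f$-Lipschitz gradient, $G$ is monotone on $R^n$, and
$$\|G(x)-G(y)\|\le L_G\|x-y\|+M,\qquad\forall x,y\in R^n.$$
A point $x^0\in\Omega^\circ$ with $\delta(x^0,0)\le1/300$ is given.

The condition on $G$ covers uniformly continuous mappings and bounded discontinuous ones. From a point at distance $r$ from the boundary, a suitable $x^0$ is found in $O(\sqrt\nu\log(\nu D/r))$ Newton steps [9, Section 4.2].

The next procedure solves $\gamma x+v=b$ with $v$ close to $\nabla B(x)$, where $\gamma>0$.

**Procedure NEWTON.** Given $(x,v)$ with $\delta(x,v)\le1/300$, define
$$d(\lambda)=\big(\gamma I+\nabla^2B(x)\big)^{-1}\big[v-\nabla B(x)+\lambda(b-\gamma x-v)\big].$$
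If $\|d(1)\|_x\le1/20$, take $\lambda=1$. Otherwise take $\lambda\in(0,1)$ with $\|d(\lambda)\|_x=1/50$. Replace $(x,v)$ by
$$\big(x+d(\lambda),\ \nabla B(x)+\nabla^2B(x)d(\lambda)\big).$$
Stop if $\lambda=1$, and otherwise repeat.

One pass is a *Newton step*. It involves one matrix and two right-hand sides.

**Algorithm 1: A hybrid LQP method with averaging**

Let $S=\|F(x^0)\|+(L_f+L_G)D+M$ and $0<\varepsilon\le SD$. Set
$$\Lambda=\log\frac{4SD}{\varepsilon},\qquad c=\frac{D^2}{8\nu\Lambda},\qquad A_0=\frac{\varepsilon}{4S^2},\qquad z^0=x^0,\qquad v^0=0.$$
For $k=1,2,\dots$ put, with $1/0=\infty$,
$$a_k=\min\Big\{A_{k-1},\ \sqrt{\frac{A_{k-1}}{2L_f}},\ \frac1{2L_G},\ \frac{\varepsilon}{4M^2}\Big\},\qquad A_k=A_{k-1}+a_k. \tag{3}$$

*Step 1. Prediction part.* Let $y^k=(A_{k-1}x^{k-1}+a_kz^{k-1})/A_k$. Run NEWTON from $(x^{k-1},v^{k-1})$, with $\gamma=A_k/(ca_k)$, to obtain $(x^k,v^k)$ satisfying
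$$a_k\big(\nabla f(y^k)+G(z^{k-1})\big)+\frac{A_k}{a_k}(x^k-y^k)+c(v^k-v^{k-1})=0. \tag{4}$$
Put $\tilde z^k=z^{k-1}+(A_k/a_k)(x^k-y^k)$.

*Step 2. Correction part.* Put
$$z^k=\tilde z^k-a_k\big(G(\tilde z^k)-G(z^{k-1})\big). \tag{5}$$
If $A_k\ge4D^2/\varepsilon$, set $N=k$ and return $x^N$.

**Remark 2.1.** Like (2), system (4) has a quadratic and a logarithmic proximal term. With $t_k=A_{k-1}/a_k$, the definitions give
$$A_kx^k=A_{k-1}x^{k-1}+a_k\tilde z^k,\qquad \tilde z^k=x^k+t_k(x^k-x^{k-1}). \tag{6}$$
Thus the barrier constrains only the running average of the predictors. The factor $t_k$ in (6) is the source of the additive bound.

**Assumption B.** Problem (1) has a solution $x^*$, and for some $m\ge0$,
$$\langle F(x)-F(y),x-y\rangle\ge m\|x-y\|^2,\qquad\forall x,y\in\Omega.$$
For $x\in\Omega^\circ$ a positive semidefinite matrix $J(x)$, not necessarily symmetric, is available such that
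$$\|F(y)-F(x)-J(x)(y-x)\|\le L\|y-x\|+H\|y-x\|^2,\qquad\forall x,y\in\Omega^\circ. \tag{7}$$

For a Lipschitz mapping take $J=0$ and $H=0$. For a mapping with Lipschitz Jacobian take $J=F'$ and $L=0$.

Fix $\theta=1/2000$ and write $F_\sigma(x)=F(x)+\sigma(x-x^0)$. For given $\sigma,\mu>0$, the following recursive procedure updates a pair $(x,s)$.

**Procedure ADVANCE$(\beta)$.** Let $W=\beta^{-1}I+\mu\nabla^2B(x)$ and perform the following *trial*.

*Prediction part.* Compute
$$\tilde x=x-W^{-1}\big(F_\sigma(x)+\mu\nabla B(x)\big). \tag{8}$$
Reject the trial at once if $\|\tilde x-x\|_x>\theta$.

*Correction part.* Compute
$$x^+=\tilde x-\big(W+J(\tilde x)+\sigma I\big)^{-1}\big(F_\sigma(\tilde x)-F_\sigma(x)\big). \tag{9}$$
Reject the trial if $\langle W(x^+-\tilde x),x^+-\tilde x\rangle>\theta^2\mu$.

If the trial is accepted, replace $(x,s)$ by $(x^+,s^+)$, where
$$s^+=\mu\big(\nabla B(x)+\nabla^2B(x)(x^+-x)\big).$$
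If it is rejected, call ADVANCE$(\beta/2)$ twice in succession.

**Algorithm 2: An interior hybrid LQP method**

Let $\Omega$ contain the ball of radius $r>0$ about $x^0$, and let $0<\varepsilon\le\|F(x^0)\|$. Set $\rho_0=2\|F(x^0)\|$ and $\sigma_0=\rho_0/r$. Cycle $k=0,1,\dots$ uses
$$\alpha_k=m+\sigma_k,\qquad K_k=\frac1{\theta^2}\Big(\sqrt\nu+\frac L{\alpha_k}+\Big(\frac{H\rho_k}{\alpha_k^2}\Big)^{2/5}\Big),$$
$$\beta_k=\frac1{\alpha_kK_k},\qquad\mu_k=\frac{\rho_k^2}{\alpha_kK_k^2},\qquad h_k=\frac1{100K_k}.$$
Initially $s^0=\mu_0\nabla B(x^0)$.

*Step 1.* Apply ADVANCE$(\beta_k)$ with $\sigma_k,\mu_k$ to $(x^k,s^k)$, obtaining $(x^{k+1},s^{k+1})$.

*Step 2.* Put $\sigma_{k+1}=(1-h_k)\sigma_k$. Put $\rho_{k+1}=(1-h_k)\rho_k$ if
$$\sigma_k\|x^{k+1}-x^0\|\le4\rho_k, \tag{10}$$
and $\rho_{k+1}=\rho_k$ otherwise. If $17\rho_k\le\varepsilon$, return $(x^{k+1},s^{k+1})$.

**Remark 2.2.** A trial costs at most two linear systems, two evaluations of $F$ and one evaluation of $J$. Test (10) makes it unnecessary to know the distance to a solution.

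We shall use the following standard facts; see [9, Chapter 4] and [10, Chapter 2]. If $t=\|y-x\|_x<1$, then $y\in\Omega^\circ$. The local norms at $x$ and $y$ then differ by a factor of at most $1/(1-t)$, as do their duals, and
$$\delta\big(y,\nabla B(x)+\nabla^2B(x)(y-x)\big)\le t^2/(1-t)^2. \tag{11}$$
For $x\in\Omega^\circ$, $u\in\Omega$ and $0<\eta\le1$,
$$\|\nabla B(x)\|_x^*\le\sqrt\nu,\qquad\langle\nabla B(x),u-x\rangle\le\nu,\qquad B\big((1-\eta)u+\eta x\big)\le B(x)+\nu\log\frac1\eta. \tag{12}$$
If $\delta=\delta(x,v)\le1/3$, then $B-\langle v,\cdot\rangle$ has a minimizer $x_v$ with $\|x_v-x\|_x\le\delta/(1-\delta)$. Its value at $x$ exceeds the minimum by at most $\delta^2$. Since $v=\nabla B(x_v)$, these facts and (12) give, for $u\in\Omega$,
$$\langle v,u-x\rangle\le B(u)-B(x)+\delta^2,\qquad\langle v,u-x\rangle\le2\nu. \tag{13}$$

## 3. Some lemmas

The first lemma charges the square of the number of extra Newton steps to the monotonicity of $\nabla B$.

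**Lemma 3.1.** *NEWTON, started at $(x,v)$, stops after finitely many steps $p$. Its output satisfies $\gamma x'+v'=b$, $\delta(x',v')\le1/300$ and*
$$\langle v'-v,x'-x\rangle\ge\frac{(p-1)^2}{8000}+4\delta(x',v')^2-\delta(x,v)^2. \tag{14}$$

**Proof.** By (11), every new pair has $\delta\le1/361$. At each step $\|d(0)\|_x\le\delta\le1/300$, so $\lambda$ is well defined. If $\lambda<1$, the identity $d(\lambda)=\lambda d(1)+(1-\lambda)d(0)$ gives $1/50\ge\lambda/20-1/300$. Hence $\lambda<1/2$.

Let $d_j$ and $w_j$ be the increments of $x$ and $v$ in step $j$, and let $e$ be the initial value of $b-\gamma x-v$. Then
$$\gamma d_j+w_j=\tau_je,\qquad\tau_j=\lambda_j\prod_{i<j}(1-\lambda_i).$$
Let $\ell_j$ be the local norm of $d_j$ and $\delta_{j-1}$ the value of $\delta$, both at the start of step $j$. The update of $v$ gives
$$P_j:=\langle w_j,d_j\rangle\ge\ell_j^2-\delta_{j-1}\ell_j.$$
Thus $P_j\ge1/3000$ if $\lambda_j<1$, and $P_j\ge-1/360000$ always. On the other hand,
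$$P_j=\tau_j\langle e,d_j\rangle-\gamma\|d_j\|^2\le\tau_j^2\|e\|^2/(4\gamma).$$
So $\tau_j$ is bounded away from zero on steps with $\lambda_j<1$. Since $\sum\tau_j\le1$, the procedure stops. Then $\sum\tau_j=1$, which gives $\gamma x'+v'=b$.

If $p=1$, then $P_1\ge\frac34\ell_1^2-\delta_0^2$ and $\delta(x',v')\le\ell_1/18$, which proves (14).

Let $p\ge2$. The Cauchy–Schwarz inequality gives $\|\sum d_j\|^2\le\sum\|d_j\|^2/\tau_j$. Therefore
$$\langle v'-v,x'-x\rangle=\Big\langle e,\sum d_j\Big\rangle-\gamma\Big\|\sum d_j\Big\|^2\ge\sum_{j=1}^p\frac{P_j}{\tau_j}.$$
Since $\lambda_{p-1}<1/2$, we have $\tau_p\ge\tau_{p-1}$. The last sum is consequently at least
$$\frac1{4000}\sum_{j<p}\frac1{\tau_j}\ge\frac{(p-1)^2}{4000}.$$
As $4/300^2<1/8000$, (14) follows. □

**Lemma 3.2.** *Let $p_k$ be the number of Newton steps in iteration $k$ of Algorithm 1, and let $\Sigma=\sum_{k=1}^Nt_k(p_k-1)^2$. For every $u\in\Omega^\circ$,*
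$$\sum_{k=1}^N\langle v^k-v^{k-1},\tilde z^k-u\rangle\ge\frac{\Sigma}{8000}+B(x^0)-B(u)-1.$$

**Proof.** Write $\delta_k=\delta(x^k,v^k)$. Summation by parts, $v^0=0$ and (13) give
$$\begin{aligned}\sum_{k=1}^N\langle v^k-v^{k-1},x^k-u\rangle&=\langle v^N,x^N-u\rangle-\sum_{k=1}^N\langle v^{k-1},x^k-x^{k-1}\rangle\\&\ge B(x^0)-B(u)-\sum_{k=0}^N\delta_k^2.\end{aligned}$$
By (6), it remains to add $\sum t_k\langle v^k-v^{k-1},x^k-x^{k-1}\rangle$. Lemma 3.1 bounds this sum below by
$$\frac\Sigma{8000}+\sum_{k=1}^Nt_k(4\delta_k^2-\delta_{k-1}^2).$$
Since $A_0\le D/(4S)$ and $M\le S$, (3) gives $a_1=A_0$, so $t_1=1$. Also $t_k\ge1$. Finally $t_{k+1}\le2t_k$, because $a_k$ is nondecreasing and $A_k\le2A_{k-1}$. Hence the total coefficient of $\delta_k^2$ is nonnegative for $k\ge1$. The remaining term is $-2\delta_0^2\ge-1$. □

We turn to ADVANCE, under Assumption B. Fix $\sigma,\mu$, put $\alpha=m+\sigma$, and consider steps $\beta\le\bar\beta$, where
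$$\alpha\bar\beta\le\tfrac12,\qquad\bar\beta L/\theta+H\bar\beta^{3/2}\mu^{1/2}\le1. \tag{15}$$
By (7) and (15), for $y,\tilde x\in\Omega^\circ$,
$$\|y-\tilde x\|\le\theta\sqrt{\beta\mu}\ \Longrightarrow\ \|F(y)-F(\tilde x)-J(\tilde x)(y-\tilde x)\|\le\theta^2\sqrt{\mu/\beta}. \tag{16}$$
Call $(x,s)$ *centered* if $\delta(x,s/\mu)\le6\theta^2$, and define its *residual* by $g=F_\sigma(x)+s$. For an accepted trial put
$$d=x^+-x,\qquad w=g+d/\beta,\qquad\Delta=\frac\beta\mu\|w\|^2+\|d\|_x^2.$$

**Lemma 3.3.** *An accepted trial from a centered pair gives $x^+\in\Omega^\circ$, $\delta(x^+,s^+/\mu)\le5\theta^2$ and*
$$(1+\alpha\beta)\|g^+\|^2\le\|g\|^2+\frac\mu\beta\big(40\theta^4-\Delta\big). \tag{17}$$

**Proof.** The two tests imply $\|d\|_x\le2\theta$, so the first assertions follow from (11). Put
$$\xi=F(x^+)-F(\tilde x)-J(\tilde x)(x^+-\tilde x).$$
Equations (8), (9), the second test and (16) give
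$$g^+=\xi-d/\beta,\qquad g^+-g=\xi-w,\qquad\|\xi\|^2\le\theta^4\mu/\beta. \tag{18}$$
Consequently
$$\|g\|^2-\|g^+\|^2=\|w\|^2-\|\xi\|^2+\frac2\beta\langle g^+-g,d\rangle.$$
Strong monotonicity of $F_\sigma$ and centering yield
$$\langle g^+-g,d\rangle\ge\alpha\|d\|^2+\mu\big(\|d\|_x^2-6\theta^2\|d\|_x\big)\ge\alpha\|d\|^2+\frac\mu2\big(\|d\|_x^2-36\theta^4\big).$$
Finally, (18) implies $2\alpha\|d\|^2/\beta\ge\alpha\beta\|g^+\|^2-2\alpha\beta\|\xi\|^2$. Combining these estimates proves (17). □

**Lemma 3.4.** *Consider a trial with step $\beta$ from a centered pair $(x,s)$.*

(i) *If $\sqrt{\beta/\mu}\,\|g\|\le\theta/6$, the trial is accepted.*

(ii) *If it is rejected and the next two trials, with step $\beta/2$, are accepted, then their values of $\Delta$ satisfy $\Delta_1+\Delta_2>\theta^2/1600$.*

**Proof.** Put $|h|=(\langle Wh,h\rangle/\mu)^{1/2}$ and $|v|_*=|W^{-1}v|$. Then
$$|v|_*\le\sqrt{\beta/\mu}\,\|v\|,\qquad|v|_*\le\|v\|_x^*/\mu.$$
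We first show that the trial is accepted whenever some $y\in\Omega^\circ$ satisfies
$$\max\big\{\|y-x\|_x,\ |g+(y-x)/\beta|_*,\ |F_\sigma(y)-F_\sigma(x)|_*\big\}\le\theta/6. \tag{19}$$
By (8),
$$W(\tilde x-y)=-\big(g+(y-x)/\beta\big)+\big(s-\mu\nabla B(x)\big)-\mu\nabla^2B(x)(y-x).$$
Hence $|\tilde x-y|\le\theta/3+6\theta^2$, and so $\|\tilde x-x\|_x\le\theta$. By (9),
$$\big(W+J(\tilde x)+\sigma I\big)(x^+-y)=W(\tilde x-y)+F_\sigma(x)-F_\sigma(y)+\xi',$$
where $\xi'=F(y)-F(\tilde x)-J(\tilde x)(y-\tilde x)$. By (16), $|\xi'|_*\le\theta^2$. Taking the inner product with $x^+-y$ and using semidefiniteness of $J$ gives $|x^+-y|\le\theta/2+7\theta^2$. Thus $|x^+-\tilde x|\le5\theta/6+13\theta^2\le\theta$, and the trial is accepted.

Taking $y=x$ proves (i).

For (ii), suppose that $\Delta_1,\Delta_2\le\omega^2$ with $\omega=\theta/40$. Index the two accepted trials by $i=1,2$, put $(x_0,s_0)=(x,s)$, and take $y=x_2$. Then
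$$\|d_i\|_{x_{i-1}}\le\omega,\qquad|w_i|_*\le\sqrt2\,\omega,\qquad|\xi_i|_*\le\sqrt2\,\theta^2,$$
$$\|s_i-s_{i-1}\|_{x_{i-1}}^*\le\mu(\omega+6\theta^2).$$
From (18),
$$g+(y-x)/\beta=\tfrac12(2w_1+w_2-\xi_1),$$
$$F_\sigma(y)-F_\sigma(x)=\xi_1+\xi_2-w_1-w_2-(s_2-s_0).$$
The local norms at $x$ and $x_1$ differ by a factor less than 2. So each quantity in (19) is at most $6\omega+21\theta^2<\theta/6$. This contradicts the rejection. □

**Lemma 3.5.** *Let $\kappa=80\theta^4$. From a centered pair with residual $g$, ADVANCE$(\bar\beta)$ ends after finitely many trials $q$. The final residual $\hat g$ satisfies*
$$(1+\alpha\bar\beta)\|\hat g\|^2\le\|g\|^2+(3-2q)\kappa\mu/\bar\beta. \tag{20}$$

**Proof.** Let $\pi$ be the product of the factors $1+\alpha\beta$ over the trials accepted so far. Let $V$ be $\pi$ times the squared norm of the current residual. The accepted steps sum to at most $\bar\beta$, so $1\le\pi<2$. By Lemma 3.3, an accepted trial changes $V$ by at most $(\kappa-\Delta)\mu/\beta$.

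We claim that a completed call ADVANCE$(\beta)$ with $q>1$ trials changes $V$ by at most $-2q\kappa\mu/\beta$. We use induction on $q$ and measure changes in units of $\kappa\mu/\beta$. Let the two subcalls use $q'\le q''$ trials, so that $q=1+q'+q''$. Each of $q',q''$ is either 1 or at least 3.

- If $q'=q''=1$, Lemma 3.4 gives $\Delta_1+\Delta_2>5\kappa$. The change is at most $2(2-5)=-2q$.
- If $q'=1$ and $q''\ge3$, the change is at most $2-4q''\le-2q$.
- If $q'\ge3$, the change is at most $-4(q'+q'')\le-2q$.

This proves the claim. In particular, no completed call with step $\beta$ increases $V$ by more than $\kappa\mu/\beta$.

By induction on the depth of recursion, every call with step $\beta$ is therefore entered with $V\le\|g\|^2+2\kappa\mu/\beta$. Since $2\kappa<\theta^2/36$, Lemma 3.4(i) shows that all trials with $\beta$ below a fixed positive threshold are accepted. The depth is bounded, so the procedure ends. At that point $\pi\ge1+\alpha\bar\beta$, and (20) follows. □

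## 4. Main results

**Theorem 4.1.** *Under Assumption A, Algorithm 1 returns $x^N\in\Omega^\circ$ such that*
$$\langle F(u),x^N-u\rangle\le f(x^N)-f(u)+\langle G(u),x^N-u\rangle\le\varepsilon,\qquad\forall u\in\Omega. \tag{21}$$
*Each iteration evaluates $\nabla f$ once and $G$ twice, and*
$$N=O\Big(\sqrt{\frac{L_fD^2}\varepsilon}+\frac{L_GD^2}\varepsilon+\frac{M^2D^2}{\varepsilon^2}+\Lambda\Big). \tag{22}$$
*The total number of Newton steps is at most $N+1240\sqrt\nu\,\Lambda$.*

**Proof.** Since $a_k\ge a_1>0$, the algorithm stops. We have $4D^2/\varepsilon\le A_N\le8D^2/\varepsilon$. As $t_k\ge1$,
$$\sum_{k=1}^N\frac1{t_k}\le\sum_{k=1}^N\log_2\Big(1+\frac1{t_k}\Big)=\log_2\frac{A_N}{A_0}\le4\Lambda. \tag{23}$$
Thus the first term in (3) is the minimum at most $4\Lambda$ times. When the second is the minimum, $\sqrt{A_k}-\sqrt{A_{k-1}}\ge1/(4\sqrt{L_f})$. The third and fourth are the minimum at most $2L_GA_N$ and $4M^2A_N/\varepsilon$ times. This proves (22).

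Fix $u\in\Omega^\circ$ and put $r_k=\|\tilde z^k-z^{k-1}\|$. By (4) and (5),
$$z^{k-1}-z^k=a_k\big(\nabla f(y^k)+G(\tilde z^k)\big)+c(v^k-v^{k-1}).$$
By (3) and (5), $\frac12\|z^k-\tilde z^k\|^2\le r_k^2/4+\varepsilon a_k/4$. Expanding squares therefore gives
$$\langle z^{k-1}-z^k,\tilde z^k-u\rangle\le\tfrac12\|z^{k-1}-u\|^2-\tfrac12\|z^k-u\|^2-\frac{r_k^2}4+\frac{\varepsilon a_k}4. \tag{24}$$
Smoothness and convexity of $f$, relation (6), and $L_fa_k^2\le A_k/2$ give
$$A_kf(x^k)\le A_{k-1}f(x^{k-1})+a_kf(u)+a_k\langle\nabla f(y^k),\tilde z^k-u\rangle+\frac{r_k^2}4. \tag{25}$$

Set $a_0=A_0$ and $\tilde z^0=x^0$, and define the concave function
$$Q(u)=f(x^N)-f(u)+\frac1{A_N}\sum_{k=0}^Na_k\langle G(\tilde z^k),\tilde z^k-u\rangle.$$
By (6), monotonicity of $G$ and convexity of $f$,
$$Q(u)\ge f(x^N)-f(u)+\langle G(u),x^N-u\rangle\ge\langle F(u),x^N-u\rangle,\qquad\forall u\in\Omega. \tag{26}$$
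Add (24) and (25), sum over $k$, and apply Lemma 3.2. The terms with index 0 contribute at most $A_0\langle F(x^0),x^0-u\rangle\le D^2/4$. We obtain
$$A_NQ(u)+\frac{c\Sigma}{8000}\le\frac{3D^2}4+\frac{\varepsilon A_N}4+c\big(B(u)-B(x^0)+1\big). \tag{27}$$

Now let $u\in\Omega$ be arbitrary. Apply (27) to $u_\eta=(1-\eta)u+\eta x^0$, where $\eta=e^{-\Lambda}\le1/4$. By (12), its right side is at most $D^2+\varepsilon A_N/4\le\varepsilon A_N/2$. By (26), $Q(x^0)\ge-SD$. Concavity then gives $Q(u_\eta)\ge(1-\eta)Q(u)-\varepsilon/4$. Hence
$$(1-\eta)Q(u)+\frac{c\Sigma}{8000A_N}\le\frac{3\varepsilon}4. \tag{28}$$
Together with (26), this proves (21).

Finally take $u=x^N$ in (28). Since $Q(x^N)\ge0$, we get $\Sigma\le384000\,\nu\Lambda$. By (23) and the Cauchy–Schwarz inequality,
$$\sum_{k=1}^N(p_k-1)\le\Big(\Sigma\sum_{k=1}^N\frac1{t_k}\Big)^{1/2}\le1240\sqrt\nu\,\Lambda.\qquad\square$$

For Algorithm 2, let $q_k$ be the number of trials in cycle $k$, and put
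$$R=\max\{r,\|x^0-x^*\|\},\qquad\phi_k=\|F_{\sigma_k}(x^k)+s^k\|^2/\rho_k^2.$$

**Lemma 4.1.** *Under Assumption B, every cycle of Algorithm 2 starts from a centered pair with $\phi_k\le1$. Moreover,*
$$\|F(x^{k+1})+s^{k+1}\|\le17\rho_k,\qquad\rho_{k+1}/\sigma_{k+1}\le2R, \tag{29}$$
$$2\kappa q_k\le K_k(\phi_k-\phi_{k+1})+1,\qquad K_{k+1}\le K_k+1. \tag{30}$$

**Proof.** The initial pair is centered. By (12), $\|\nabla B(x^0)\|\le\nu/r$. Hence $\|s^0\|\le\theta^4\rho_0$ and $\phi_0\le1$. Also $\rho_0/\sigma_0=r\le R$.

We proceed by induction and omit the index $k$ from the parameters. The definition of $K$ implies (15) with $\bar\beta=\beta_k$. Put $x=x^{k+1}$, $s=s^{k+1}$ and $\hat\phi=\|F_\sigma(x)+s\|^2/\rho^2$. Lemma 3.5 gives
$$(1+1/K)\hat\phi\le\phi_k+(3-2q_k)\kappa/K. \tag{31}$$
In particular $\hat\phi\le1-1/(2K)$. By Lemma 3.3 and (13),
$$\langle s,u-x\rangle\le2\nu\mu\le2\theta^4\rho^2/\alpha,\qquad\forall u\in\Omega. \tag{32}$$

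We next bound $\|x-x^0\|$. Let $y\in\Omega$ and $s'$ satisfy $\langle s',u-y\rangle\le\rho^2/(2\sigma)$ for all $u\in\Omega$. Put $b=\|F_\sigma(y)+s'\|$. Strong monotonicity of $F_\sigma$ and (32) give
$$\sigma\|x-y\|^2\le(\rho+b)\|x-y\|+\rho^2/\sigma.$$
Thus $\sigma\|x-y\|\le2\rho+b$, and
$$\sigma\|x-x^0\|\le2\rho+\|F(y)+s'\|+2\sigma\|y-x^0\|. \tag{33}$$

First take $(y,s')=(x^*,-F(x^*))$. Then (33) shows that test (10) can fail only if $\rho/\sigma<R$. The ratio $\rho/\sigma$ changes only after a failure, and then by a factor less than 2. This proves the second part of (29).

Next let $j<k$ be the last cycle in which (10) held, so that $\rho_j\le1.01\rho$. By (32) for cycle $j$, the pair $(y,s')=(x^{j+1},s^{j+1})$ is admissible in (33). It satisfies $\|F(y)+s'\|\le5\rho_j$ and $\sigma\|y-x^0\|\le4\rho_j$. If there is no such $j$, then $\rho=\rho_0$ and we take $(y,s')=(x^0,0)$. In both cases
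$$\sigma\|x-x^0\|\le16\rho,$$
which proves the first part of (29).

The update of $\sigma$ therefore changes the residual by at most $16h\rho$. Hence
$$\phi_{k+1}\le\frac{(\hat\phi^{1/2}+16h)^2}{(1-h)^2}\le\hat\phi+36h=\hat\phi+\frac{0.36}K\le1.$$
Together with (31), this proves the first part of (30).

The ratios $\rho_{k+1}/\rho$ and $\alpha_{k+1}/\alpha$ lie in $[1-h,1]$. So $1-h\le K_{k+1}/K\le(1-h)^{-1}$. This gives $K_{k+1}\le K+1$ and $|\mu/\mu_{k+1}-1|\le5h$. By Lemma 3.3 and (12),
$$\delta(x,s/\mu_{k+1})\le5\theta^2(1+5h)+5h\sqrt\nu\le6\theta^2.$$
The next cycle thus starts from a centered pair. □

**Theorem 4.2.** *Under Assumption B, Algorithm 2 evaluates $F$ and $J$ only in $\Omega^\circ$. It returns $x\in\Omega^\circ$ and $s\in R^n$ with*
$$\|F(x)+s\|\le\varepsilon,\qquad\langle s,u-x\rangle\le\frac{\varepsilon^2R}{\varepsilon+mR},\quad\forall u\in\Omega. \tag{34}$$
*The total number of linear systems and evaluations is*
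$$O\Big(\sqrt\nu\log\frac{2R\|F(x^0)\|}{r\varepsilon}+\frac Lm\log\Big(1+\frac{mR}\varepsilon\Big)+\Big(\frac{HR^2}{\varepsilon+mR}\Big)^{2/5}\Big), \tag{35}$$
*where the middle term is read as $LR/\varepsilon$ if $m=0$.*

**Proof.** The tests in ADVANCE keep all evaluation points interior. By the stopping rule and (29), every executed cycle has $\rho_{k+1}\ge\varepsilon/18$ and $\sigma_{k+1}\ge\underline\sigma:=\varepsilon/(36R)$. Define
$$\bar K(\sigma)=\frac1{\theta^2}\Big(\sqrt\nu+\frac L{m+\sigma}+\Big(\frac{2HR\sigma}{(m+\sigma)^2}\Big)^{2/5}\Big),\qquad\mathcal I=\int_{\underline\sigma}^{\sigma_0}\bar K(\sigma)\frac{d\sigma}\sigma.$$
Since $\rho_k\le2R\sigma_k$, we have $\bar K\ge K_k/2$ on $[\sigma_k/2,\sigma_k]$. The interval $[\sigma_{k+1},\sigma_k]$ therefore contributes at least $K_kh_k/2=1/200$ to $\mathcal I$. So the algorithm stops after $T\le200\mathcal I$ cycles. Since $\sigma_0/2\ge\underline\sigma$, also $K_0\le3\mathcal I$.

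Sum (30) by parts and use $0\le\phi_k\le1$. This gives
$$2\kappa\sum_{k<T}q_k\le K_0+2T=O(\mathcal I).$$
The first two terms of $\bar K$ integrate to at most a constant times the first two terms of (35). For the third, use
$$\int_{\underline\sigma}^\infty\Big(\frac\sigma{(m+\sigma)^2}\Big)^{2/5}\frac{d\sigma}\sigma\le\min\Big\{\frac52\,\underline\sigma^{-2/5},\ 5m^{-2/5}\Big\}.$$
This proves (35).

In the last cycle $17\rho_k\le\varepsilon$ and $\alpha_k\ge m+\rho_k/(2R)$. Hence (29) and (32) imply (34). □

**Remark 4.1.** From (34) we get $\langle F(x),x-u\rangle\le\varepsilon(\|x-u\|+R)$ for all $u\in\Omega$. If $m>0$, taking $u=x^*$ in (34) gives $m\|x-x^*\|^2\le\varepsilon\|x-x^*\|+\varepsilon^2/m$. Hence $\|x-x^*\|\le2\varepsilon/m$.

## 5. Application to nonlinear complementarity problems

Let $\Omega=R^n_+$ and $B(x)=-\sum_j\log x_j$, so that $\nu=n$. Take any $x^0>0$ and $r=\min_jx_j^0$. We do not need $F(x^0)\ge0$.

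**Corollary 5.1.** *Suppose that the NCP is solvable, that $F$ is monotone on $R^n_+$, and that $F'$ is $2H$-Lipschitz on the positive orthant. For $0<\varepsilon\le\|F(x^0)\|$, Algorithm 2 with $J=F'$ finds $x>0$ and $z\ge0$ with*
$$\|F(x)-z\|\le\varepsilon,\qquad\langle x,z\rangle\le\varepsilon R.$$
*The number of linear systems is*
$$O\Big(\sqrt n\log\frac{2R\|F(x^0)\|}{r\varepsilon}+\Big(\frac{HR^2}\varepsilon\Big)^{2/5}\Big).$$
*If $F$ is strongly monotone with known modulus $m>0$, the last term can be replaced by $(HR/m)^{2/5}$.*

**Proof.** Apply Theorem 4.2 with $L=0$ and put $z=-s$. By (34), $\langle s,u\rangle$ is bounded above on $R^n_+$, so $z\ge0$. Taking $u=0$ bounds $\langle x,z\rangle$. □

The test mappings of [14] are sums of a monotone affine mapping and the terms $d_j\arctan x_j$ with $0<d_j<1$. They satisfy (7) with $J=F'$, $L=0$ and $H=1/2$. Their affine part enters the bound only through $R$ and $\log\|F(x^0)\|$.

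Our constants were chosen to simplify the proofs and are very conservative, especially in Algorithm 2. We report no numerical experiments.

## 6. Conclusion

We have extended the hybrid LQP approach to monotone VIs over sets with a self-concordant barrier. Under either of our assumptions, the constraints add $O(\sqrt\nu\log(1/\varepsilon))$ linear systems to the whole run. This is the order of the standard bound for minimizing one linear function with the same barrier, and we prove no lower bound for it. Algorithm 1 has an evaluation count independent of $\nu$, while Algorithm 2 evaluates only at interior points. Whether one method can have both properties with the same additive bound remains open.

## References

[1] A. Auslender, M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, SIAM J. Optim. 16 (2006) 697–725.

[2] A. Auslender, M. Teboulle, S. Ben-Tiba, A logarithmic–quadratic proximal method for variational inequalities, Comput. Optim. Appl. 12 (1999) 31–40.

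[3] Y. Chen, G. Lan, Y. Ouyang, Accelerated schemes for a class of variational inequalities, Math. Program. 165 (2017) 113–149.

[4] P. Dvurechensky, Yu. Nesterov, Improved global performance guarantees of second-order methods in convex minimization, preprint, 2024.

[5] K. Gatmiry, Z. Mhammedi, Projection-free online convex optimization via efficient Newton iterations, in: Advances in Neural Information Processing Systems 36, 2023.

[6] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity, in: Proc. AISTATS, 2022.

[7] R.D.C. Monteiro, M.R. Sicre, B.F. Svaiter, A hybrid proximal extragradient self-concordant primal barrier method for monotone variational inequalities, SIAM J. Optim. 25 (2015) 1965–1996.

[8] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

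[9] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer Academic, Boston, 2004.

[10] Yu. Nesterov, A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, Philadelphia, 1994.

[11] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021) 1–35.

[12] Q. Tran-Dinh, T. Sun, S. Lu, Self-concordant inclusions: a unified framework for path-following generalized Newton-type algorithms, Math. Program. 177 (2019) 173–223.

[13] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.

[14] Y. Xu, B.S. He, X.M. Yuan, A hybrid inexact Logarithmic–Quadratic Proximal method for nonlinear complementarity problems, J. Math. Anal. Appl. 322 (2006) 276–287.

[15] T. Yang, M.I. Jordan, T. Chavdarova, Solving constrained variational inequalities via a first-order interior point-based method, arXiv:2206.10575, 2022.

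[16] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm, in: Proc. ICML, 2021.

[17] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin, Matching higher-order oracle complexity for smooth monotone variational inequalities, arXiv:2609.13462, 2026.

[18] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang, Optimal high-order methods for solving monotone variational inequalities, arXiv:2609.23557, 2026.
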